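# Updating Spectral Embeddings with the Optimal Number of Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering and PCA represent data by the leading $r$-dimensional eigenspace of a symmetric matrix, and this eigenspace must be refreshed when the data change. Known guarantees for warm-started eigensolvers charge each update for $r$ Krylov sequences, all as long as the largest part of the update demands. We give a deterministic method in which each singular value of the update pays only for itself. With relative gap $\gamma$ and accuracy $\varepsilon$, a rank-$k$ update of any norm costs $O(k\gamma^{-1/2}\log(1/\varepsilon))$ matrix–vector products in the amortized sense. This bound is independent of $r$ and of the ambient dimension, and smaller singular values cost less. For every prescribed list of singular values, we prove a matching lower bound against all randomized algorithms. We also reduce the cost of maintaining the higher order eigenvalues, and apply the results to evolving graphs and PCA.

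## 1 Introduction

Many methods of data analysis replace a large symmetric matrix $A\in\mathbb R^{n\times n}$ by its $r\ll n$ leading eigenvectors. The matrix is a normalized adjacency matrix in spectral clustering and a covariance matrix in PCA. At scale, the eigenvectors are computed iteratively, and the usual measure of cost is the number of products of $A$ with a vector.

### 1.1 Keeping up with a changing matrix

Suppose that $A_t=A_{t-1}+E_t$, and that we must stay within distance $\varepsilon$ of the leading eigenspace at every time $t$. For this introduction, assume that for some $0<\gamma\le1$ and all $t$,
$$\lambda_r(A_t)\ge1+\gamma,\qquad |\lambda_i(A_t)|\le1\quad(i>r).\tag{1}$$

Charisopoulos, Benson and Damle [6, Corollary 3.7] analyze eigensolvers started from the previous estimate. They require $\|E_t\|$ to be less than half of the eigengap, and bound the number of iterations through a computable Davis–Kahan estimate. Each iteration multiplies at least $r$ vectors. When $\|E_t\|$ is a small fraction of $\gamma$, their block Krylov bound amounts in the worst case to
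$$O\Big(\frac r{\sqrt\gamma}\,\log\Big(2+\frac{\|E_t\|}{\varepsilon\gamma}\Big)\Big)\tag{2}$$
products per refresh. The second half of their corollary recomputes the higher order eigenvalues from a Gaussian block, which costs a factor $\log n$ each time.

Several other lines of work are related.

- Projection methods [10, 17] enlarge the old subspace by directions taken from the update, trading accuracy for speed.
- Beckermann et al. [2, 3] approximate the change of a matrix function, including the sign function, under one low-rank update. They use Krylov spaces generated by that update.
- Bolten, de Sturler and Hahn [5] warm-start the Krylov–Schur method from an approximate Krylov decomposition.
- Adil and Saranurak [1] maintain one vector with nearly maximal Rayleigh quotient under decreasing updates.

Optimal query bounds are known for static PCA [14] and for dynamic trace estimation [16]. We know of no such result for a changing eigenspace.

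### 1.2 Our contribution

We show that the cost of an update $E$ is governed by
$$\mathcal C(E):=\sum_{i=1}^r\log\Big(1+\frac{\min\{\sigma_i(E),\gamma\}}{\varepsilon\gamma}\Big).\tag{3}$$

1. A deterministic algorithm uses $O(\gamma^{-1/2}\mathcal C(E_t))$ products per update, amortized (Theorem 3.2 and Corollary 3.3). Up to $r$ singular values of $E_t$ may be arbitrarily large. The general theorem lets the gap and the subspace dimension vary.
2. For every prescribed list of singular values, no algorithm does better by more than a constant factor. For a rank-$k$ update, the leading constant is also optimal as $\varepsilon\to0$ (Theorem 3.5).
3. The higher order eigenvalues can be maintained with an amortized number of products that depends on neither $n$ nor the number of eigenvalues tracked (Theorem 3.4).

For updates of bounded rank, the first bound improves (2) by a factor $r$. The gain does not require low rank. If $\sigma_i(E)\le2^{-i}\gamma$, then $\mathcal C(E)=O(\log^2(1/\varepsilon))$. In all cases $\mathcal C(E)\le\|E\|_*/(\varepsilon\gamma)$.

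Three ingredients come from earlier work. Expanding only the large singular directions of a block residual is the inexact breakdown technique of Robbé and Sadkane [12]. The fact that polynomial filters preserve the rank of a residual underlies restarted Krylov methods [15]. The fact that $p(A+E)-p(A)$ has its range in a Krylov space generated by $E$ is used in [3]. We add a choice of Krylov depth for each direction, and a potential argument that controls all the postponed work over an arbitrarily long sequence.

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. For $X,V$ with orthonormal columns, $V_\perp$ is an orthonormal complement of $V$, and
$$\operatorname{dist}(X,V):=\|XX^\top-VV^\top\|,\qquad \operatorname{res}(M,X):=(I-XX^\top)MX.$$
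The orthogonal projector onto a subspace $\mathcal S$ is $P_{\mathcal S}$. We put $\mathcal K_m(B,C):=\operatorname{ran}[C,BC,\dots,B^{m-1}C]$. The Chebyshev polynomial $\mathsf T_m$ satisfies $|\mathsf T_m|\le1$ on $[-1,1]$ and $\mathsf T_m(x)\ge\frac12e^{m\operatorname{arccosh}x}$ for $x\ge1$.

Throughout, $0<\varepsilon\le1/4$ and arithmetic is exact. As in [6], the updates $E_t$ are given explicitly. A *product* is a multiplication of one vector by $A_t$.

## 2 Polynomial Methods for Eigenvalue Problems

This section collects three classical tools in the form we need.

**Sylvester equations.** Part (a) below is the estimate behind the Davis–Kahan theorem [4, Chapter VII].

**Lemma 2.1.** *Let $B,\Lambda$ be symmetric, and consider the equation $W\Lambda-BW=C$.*

*(a) If $B\preceq aI$ and $\Lambda\succeq bI$ with $b>a$, there is a unique solution, and $\|W\|\le\|C\|/(b-a)$.*

*(b) For any solution $W$ and any polynomial $p$ of degree at most $m$, the columns of $Wp(\Lambda)-p(B)W$ lie in $\mathcal K_m(B,C)$.*

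*Proof.* For (a), the integral $\int_0^\infty e^{sB}Ce^{-s\Lambda}\,ds$ is a solution and obeys the bound. The map $W\mapsto W\Lambda-BW$ is therefore onto, hence one-to-one. Part (b) follows from
$$W\Lambda^j-B^jW=\sum_{i<j}B^iC\Lambda^{j-1-i}.\qquad\square\tag{4}$$

**Rayleigh–Ritz projection.** In the next two lemmas, $M=V\Lambda V^\top+V_\perp\Lambda_\perp V_\perp^\top$ is symmetric, $V$ has $j$ columns, $\Lambda\succeq bI$, and $\Lambda_\perp\preceq aI$ with $a<b$.

**Lemma 2.2.** *Let a subspace $\mathcal S$ contain the columns of $Y=V+V_\perp Z$, and let $\|MY-Y\Lambda\|\le\theta(b-a)$ with $\theta<1$. Then exactly $j$ Ritz values of $M$ on $\mathcal S$ exceed $a$. Their Ritz vectors $\hat X$ satisfy $\operatorname{dist}(\hat X,V)\le\theta+\|Z\|$.*

*Proof.* Let $X_c$ hold the other Ritz vectors, with Ritz values $\Theta\preceq aI$. Since $\operatorname{ran}Y\subseteq\mathcal S$, we have $X_c^\top MY=\Theta X_c^\top Y$. Lemma 2.1(a) gives $\|X_c^\top Y\|\le\theta$.

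As $Y^\top Y\succeq I$, every unit vector in $\operatorname{ran}Y$ is within $\theta<1$ of $\operatorname{ran}\hat X$. So $\hat X$ has at least $j$ columns, and by interlacing at most $j$. The triangle inequality finishes the proof. $\square$

**A smoothing filter.** A small angle need not give a residual that is small compared with the gap. The following Fejér-type polynomial converts one into the other. For $0<a<b$, put
$$\rho:=\frac ba,\qquad h:=\Big\lceil\frac6{\sqrt{\rho-1}}\Big\rceil,\qquad q(x):=\frac{\mathsf T_{h+1}(x/a)-1}{(h+1)^2\,(x/a-1)}.\tag{5}$$
The degree of $q$ is $h$.

**Lemma 2.3.** *Suppose also that $\|\Lambda_\perp\|\le a$. Let $X$ be an orthonormal basis of $\operatorname{ran}(V+V_\perp Z)$, and let $X'$ be one of $\operatorname{ran}(q(M)X)$.*

*(a) We have $\operatorname{ran}X'=\operatorname{ran}Y'$ for a matrix $Y'=V+V_\perp Z'$ with*
$$\|Z'\|\le\tfrac16\|Z\|,\qquad\|\operatorname{res}(M,X')\|\le\|MY'-Y'\Lambda\|\le\tfrac15(b-a)\|Z\|.$$

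*(b) If $\operatorname{res}(M,X)$ has rank at most $K$, so does $\operatorname{res}(M,X')$. Given $X$ and $MX$, both $X'$ and $MX'$ can be computed with at most $hK$ products with $M$.*

*Proof.* Let $d=h+1$. On $[-a,a]$, Markov's inequality $|\mathsf T_d'|\le d^2$ gives $0\le q\le1$. On the same interval,
$$(a-x)q(x)\le2a/d^2\le(b-a)/18.$$
All derivatives of $\mathsf T_d$ at $1$ are nonnegative, and $\mathsf T_d''(1)=d^2(d^2-1)/3$. Hence for $x\ge a$,
$$q(x)\ge\frac{d^2-1}6\cdot\frac{x-a}a\ge6\,\frac{x-a}{b-a}.$$
Take $Z'=q(\Lambda_\perp)Zq(\Lambda)^{-1}$. Then $\|Z'\|\le\|Z\|/6$, and
$$\|MY'-Y'\Lambda\|=\|(\Lambda_\perp-aI)Z'-Z'(\Lambda-aI)\|\le\big(\tfrac1{108}+\tfrac16\big)(b-a)\|Z\|.$$
This also bounds $\|\operatorname{res}(M,X')\|$, because $Y'^\top Y'\succeq I$.

For (b), write $MX=XH+R$ with $R=\operatorname{res}(M,X)$. The identity $Mq(M)X=q(M)XH+q(M)R$ gives the rank bound. By (4), the matrices $M^iX$ with $i\le h+1$ are explicit combinations of $X,R,MR,\dots,M^hR$. $\square$

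## 3 Subspace estimation with deferred residuals

We allow each update to be the sum of a low-rank part of any norm and a small part of any rank.

**Assumption 1.** The matrices $A_t=A_{t-1}+E_t$ are symmetric, and $E_t=L_t+S_t$ with $L_t,S_t$ symmetric and $\ell_t:=\operatorname{rank}L_t$. We are given $\mu_t,\delta_t>0$ such that:

- (i) For $t\ge0$, the spectrum of $A_t$ lies in $[-\mu_t,\mu_t]\cup[\mu_t+\delta_t,\infty)$. The orthonormal eigenvectors for the second interval form a matrix $V_t$ with between $1$ and $r$ columns.
- (ii) For $t\ge1$, $\|A_{t-1}(I-V_{t-1}V_{t-1}^\top)\|+\|S_t\|\le\mu_t$.
- (iii) For $t\ge1$, $\delta_t\ge\delta_{t-1}/2$.

This contains the setting of [6]. Let $\bar\lambda=\max_{i>r}|\lambda_i(A_{t-1})|$ and $\Delta=\lambda_r(A_{t-1})-\bar\lambda$, and suppose $\|E_t\|<\Delta/2$. By Weyl's inequality, (i) and (ii) hold with
$$L_t=0,\qquad\mu_t=\bar\lambda+\|E_t\|,\qquad\delta_t=\Delta-2\|E_t\|.$$
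Condition (iii) is automatic if $\|E_t\|\le\Delta/4$. It can always be enforced by inserting zero updates that halve $\delta$.

The numbers $\mu_t,\delta_t$ may be a priori bounds. They may also come from a separate eigenvalue computation, as in [6] or Section 3.2.3.

### 3.1 Outline of our approach

Set
$$\eta_t:=\frac{\varepsilon\delta_t}2,\qquad a_t:=\mu_t+\eta_t,\qquad b_t:=\mu_t+\delta_t-\eta_t,\qquad g_t:=\operatorname{arccosh}\frac{b_t}{a_t}.$$
The ratio $\beta:=\eta_t/(b_t-a_t)=\varepsilon/(2-2\varepsilon)$ satisfies $\beta\le2\varepsilon/3\le1/6$. Put $J:=\lceil\log(1/\beta)\rceil$.

Between updates we store only an orthonormal matrix $X_t$ and the matrix $A_tX_t$. With $R_t:=\operatorname{res}(A_t,X_t)$, we maintain
$$\operatorname{dist}(X_t,V_t)\le\varepsilon,\qquad\|R_t\|\le\tfrac54\eta_t.\tag{6}$$
We assume that one static computation provides (6) at $t=0$.

After an update, the new residual is available without any product. Its small singular values are treated as a backward error and left for later. Each large one starts a Krylov sequence whose length is logarithmic in its size. Within one step we drop the subscript $t$.

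> **Algorithm 1** (one update). Input: $X=X_{t-1}$, $A_{t-1}X$, $L$, $S$, $\mu$, $\delta$. Let $h,q$ be as in (5).
>
> 1. Form $AX=A_{t-1}X+EX$. Extend $X$ to an orthonormal basis $[X\ U]$ of $\mathcal Z:=\operatorname{ran}X+\operatorname{ran}L$. Put $\Pi:=I-P_{\mathcal Z}$, $B:=\Pi A\Pi$ and $G:=\Pi AX$.
> 2. *Defer.* Compute the SVD $G=\sum_i\sigma_iu_iw_i^\top$, and let $k$ be the number of $\sigma_i>\eta$. Put $G_0:=\sum_{i>k}\sigma_iu_iw_i^\top$, $F:=G_0X^\top+XG_0^\top$ and $\tilde A:=A-F$.
> 3. *Grade.* The *seeds* are $u_1,\dots,u_k$ and the columns of $\Pi AU$. Seed $u_i$ has level $\min\{\lceil\log(\sigma_i/\eta)\rceil,J\}$, and the other seeds have level $J$. A seed $u$ of level $j$ has depth $m(u)=m_j:=\lceil(j+2\log j+2)/g\rceil$.
> 4. *Project.* Let $\hat X$ hold the Ritz vectors of $\tilde A$ on $\mathcal S:=\mathcal Z+\sum_u\mathcal K_{m(u)+h}(B,u)$ whose Ritz values exceed $a$.
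> 5. *Polish.* Return an orthonormal basis $X_t$ of $\operatorname{ran}(q(\tilde A)\hat X)$, together with $AX_t=\tilde AX_t+FX_t$.

There are at most $K_t:=k+\ell_t$ seeds. The matrices $\Pi,B,F$ are applied in factored form. Step 4 finds the new subspace dimension, which need not be known in advance.

### 3.2 Detailed description

#### 3.2.1 Computing the new subspace

The new residual consists of the deferred part and an error that is both small and of low rank.

**Proposition 3.1.** *If (6) holds at time $t-1$, then it holds at time $t$. Moreover,*
$$R_t=\operatorname{res}(F,X_t)+\tilde R,\qquad\|\tilde R\|\le\eta/10,\qquad\operatorname{rank}\tilde R\le K_t.\tag{7}$$

*Proof.* **Spectra.** By (iii), $\|R_{t-1}\|\le\frac52\eta$. Since $\Pi L=0$, we have $B=\Pi(A_{t-1}+S)\Pi$. Lemma A.1 and (ii) give
$$\|B\|\le\mu+\tfrac13\|R_{t-1}\|\le a.$$
Also $\|F\|\le\eta$ by Lemma A.2. By Weyl's inequality, $\tilde A$ has eigenpairs $(\tilde V,\tilde\Lambda)$ with $\tilde\Lambda\succeq bI$, as many as $V_t$ has columns. The rest of its spectrum lies in $[-a,a]$. Lemma 2.1(a), applied to $(V_t)_\perp^\top\tilde V$, gives
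$$\operatorname{dist}(\tilde V,V_t)\le\beta.\tag{8}$$

**Nested spaces.** Let $\mathcal S_i:=\mathcal Z+\sum_u\mathcal K_{m(u)+i}(B,u)$, so that $\mathcal S=\mathcal S_h$. The definition of $F$ gives
$$\Pi\tilde A\Pi=B,\qquad\Pi\tilde AX=G-G_0,\qquad\Pi\tilde AU=\Pi AU.$$
Thus $\Pi\tilde A\mathcal Z$ is spanned by the seeds, and $\tilde A\mathcal S_i\subseteq\mathcal S_{i+1}$.

**The space $\mathcal S_0$ nearly contains $\tilde V$.** Apply $\Pi$ to $\tilde A\tilde V=\tilde V\tilde\Lambda$. For $W:=\Pi\tilde V$ this gives
$$W\tilde\Lambda-BW=(G-G_0)X^\top\tilde V+\Pi AUU^\top\tilde V=\sum_{j=1}^JC_j,$$
where $C_j$ collects the terms belonging to seeds of level $j$. By Lemma 2.1(a), $W=\sum_jW_j$, where $W_j\tilde\Lambda-BW_j=C_j$.

For $j<J$ we have $\|C_j\|\le e^j\eta$, so $\|W_j\|\le e^j\beta$. The SVD also gives $\|\sum_{j<J}C_j\|\le e^{J-1}\eta$, so $\|\sum_{j<J}W_j\|\le e^{J-1}\beta\le1$. Since $\|W\|\le1$, it follows that
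$$\|W_J\|\le2\le2e^J\beta,$$
however large the update is.

Put $p_j(x):=\mathsf T_{m_j}(x/a)$ and $D:=\sum_jp_j(B)W_jp_j(\tilde\Lambda)^{-1}$. We have $\|p_j(B)\|\le1$ and $\|p_j(\tilde\Lambda)^{-1}\|\le2e^{-j-2}j^{-2}$. Therefore
$$\|D\|\le4e^{-2}\beta\sum_{j\ge1}j^{-2}\le\beta.$$
By Lemma 2.1(b), the columns of
$$\tilde V-D=P_{\mathcal Z}\tilde V+\sum_j\big[W_jp_j(\tilde\Lambda)-p_j(B)W_j\big]p_j(\tilde\Lambda)^{-1}$$
lie in $\mathcal S_0$. They span $\operatorname{ran}(\tilde V+\tilde V_\perp Z)$ for some $Z$ with $\|Z\|\le\beta/(1-\beta)\le6\beta/5$.

**Projection.** Since $q(\tilde A)\mathcal S_0\subseteq\mathcal S$, Lemmas 2.3(a) and 2.2 apply. They show that $\hat X$ has the correct number of columns, and
$$\operatorname{dist}(\hat X,\tilde V)\le\big(\tfrac15+\tfrac16\big)\tfrac65\beta=\tfrac{11}{25}\beta.$$
Hence $\operatorname{ran}\hat X=\operatorname{ran}(\tilde V+\tilde V_\perp\hat Z)$ with $\|\hat Z\|\le\beta/2$. Also $\operatorname{res}(\tilde A,\hat X)=(I-P_{\mathcal S})\tilde A\hat X$ has rank at most $\dim\mathcal S_{h+1}-\dim\mathcal S_h\le K_t$.

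**Polishing.** By Lemma 2.3, $\tilde R:=\operatorname{res}(\tilde A,X_t)$ has rank at most $K_t$ and norm at most $(b-a)\beta/10=\eta/10$. This proves (7) and gives $\|R_t\|\le\frac{11}{10}\eta$. The same lemma gives $\operatorname{dist}(X_t,\tilde V)\le\beta/12$. With (8), we get $\operatorname{dist}(X_t,V_t)\le\frac{13}{12}\beta\le\varepsilon$. $\square$

#### 3.2.2 Paying for the deferred part

We measure an update by a list $\mathcal X_t$ of *sizes*, which can be computed before any product is taken. The list consists of $\ell_t$ copies of $1/\varepsilon$ and the numbers
$$x_{t,i}:=\frac{\min\{s_{t,i},\delta_t\}}{\varepsilon\delta_t},\qquad s_{t,i}:=\sigma_i\big(\operatorname{res}(S_t,X_{t-1})\big)\le\sigma_i(S_t),\qquad1\le i\le r.$$
Let
$$\psi(x):=\log(1+x)+2\log\big(1+\log(1+x)\big).$$
Then $\psi(x)\le3\log(1+x)$, and $\psi(x)\sim\log x$ as $x\to\infty$. We can now state the main result.

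**Theorem 3.2.** *Under Assumption 1, Algorithm 1 keeps $\operatorname{dist}(X_t,V_t)\le\varepsilon$ for all $t$. The number $N_t$ of products at step $t$ satisfies*
$$N_t\le\frac1{g_t}\sum_{x\in\mathcal X_t}\psi(x)+\Big(4+\frac{23}{g_t}\Big)K_t.\tag{9}$$
*Here $K_t\le r+\ell_t$, and for every $T$,*
$$\sum_{t=1}^TK_t\le3\sum_{t=1}^T\sum_{x\in\mathcal X_t}\min\{x,1\}+2r\Big(1+\sum_{t=1}^T\Big(\frac{\delta_{t-1}}{\delta_t}-1\Big)_+\Big).\tag{10}$$

*Proof.* Accuracy follows from Proposition 3.1 by induction. For the cost, note that
$$G=\Pi R_{t-1}+\Pi\operatorname{res}(S,X).\tag{11}$$
Hence $\sigma_i\le s_{t,i}+\frac52\eta$. Match the seed $u_i$ with $x_{t,i}$, and match the other seeds with copies of $1/\varepsilon$. Since $1/\beta\le2/\varepsilon$, a seed matched with $x$ has level
$$j\le1+\log\big(\tfrac52(1+x)\big)\le2+\log(1+x).$$
Its depth is therefore at most $(\psi(x)+6)/g+1$.

A seed costs at most one product to form. It costs $m(u)+h$ products in step 4, and $h$ in step 5 by Lemma 2.3(b). As $g\le\sqrt{2(\rho-1)}$, we have $2h\le17/g+2$. Adding these terms gives (9).

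For (10), we use the nuclear norm of the residual as a potential. By Lemma A.2, changing the subspace cannot increase the nuclear norm of the deferred part. So (7) gives
$$\|R_t\|_*\le\|G_0\|_*+K_t\eta/10.$$
Mirsky's inequality [4] states that $\sum_i|\sigma_i(P)-\sigma_i(Q)|\le\|P-Q\|_*$. Applied to (11), it gives
$$\|G_0\|_*+k\eta=\sum_i\min\{\sigma_i,\eta\}\le\|R_{t-1}\|_*+\sum_i\min\{s_{t,i},\eta\}.$$
Add $\ell_t\eta$ to both sides, and use $\min\{s_{t,i}/\eta,1\}\le2\min\{x_{t,i},1\}$. The last two displays then yield
$$\tfrac9{10}K_t\le\frac{\|R_{t-1}\|_*-\|R_t\|_*}{\eta_t}+2\sum_{x\in\mathcal X_t}\min\{x,1\}.$$
Let $\Phi_t:=\|R_t\|_*/\eta_t$, so that $0\le\Phi_t\le\frac54r$. The first term on the right is at most
$$\Phi_{t-1}-\Phi_t+\tfrac54r\,(\delta_{t-1}/\delta_t-1)_+.$$
Summing over $t$ proves (10). $\square$

In the regime of (2) we take $L_t=0$. Replacing every size by the largest one and $K_t$ by $r$ in (9) then recovers (2) at each individual step. Thus amortization loses only a constant factor in the worst case. Keeping the individual sizes gives the bound announced in the introduction.

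**Corollary 3.3.** *Suppose that (1) holds for all $t$.*

*(a) If $\sigma_{r+1}(E_t)\le\gamma/2$ for all $t$, then*
$$\sum_{t=1}^TN_t=O\Big(\gamma^{-1/2}\Big(r+\sum_{t=1}^T\mathcal C(E_t)\Big)\Big).$$

*(b) If $\operatorname{rank}E_t\le k$ for all $t$, then as $\varepsilon\to0$,*
$$\sum_{t=1}^TN_t\le(1+o(1))\,\frac{Tk\log(1/\varepsilon)}{\operatorname{arccosh}(1+\gamma)}+O(r\gamma^{-1/2}).$$

*Proof.* For (a), take $\mu_t=1+\gamma/2$ and $\delta_t=\gamma/2$. Let $L_t$ be the part of $E_t$ with eigenvalues of modulus above $\gamma/2$, so that $\ell_t\le r$. Assumption 1 holds, $1/g_t=O(\gamma^{-1/2})$, and $\sum_{x\in\mathcal X_t}\log(1+x)\le4\mathcal C(E_t)$. Now apply (9), (10) and $\min\{x,1\}\le2\log(1+x)$.

For (b), take $L_t=E_t$, $\mu_t=1$ and $\delta_t=\gamma$. Then $g_t\to\operatorname{arccosh}(1+\gamma)$ as $\varepsilon\to0$. $\square$

#### 3.2.3 Computing the higher order eigenvalues

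Eigenvalues beyond the $r$th are used in [6] to estimate the gap and to choose $r$. They need not be separated from one another. We use the decay assumption of [6], with a level $\mu$ that is fixed in time.

**Theorem 3.4.** *Suppose that $\lambda_n(A_t)\ge-\mu$ and $\lambda_{p+1}(A_t)\le\mu$ for all $t$, where $\mu>0$. Let $\gamma,\zeta\in(0,1]$. There is a randomized algorithm that uses at most $N_0=O(p\gamma^{-1/2}\log\frac n{\varepsilon\zeta})$ products in any step, and*
$$N_0+O\big(\gamma^{-1/2}\log(1/\varepsilon)\big)\sum_{t=1}^T\operatorname{rank}E_t$$
*products in total. It keeps a subspace of dimension at most $2N_0$.*

*With probability at least $1-(T+1)\zeta$, the following hold for all $t\le T$ and all $j$ with $\lambda_j:=\lambda_j(A_t)\ge(1+\gamma)\mu$.*

- *The $j$th Ritz value lies in $[(1-2\varepsilon^2)\lambda_j,\lambda_j]$.*
- *If $\lambda_j>\lambda_{j+1}$, the first $j$ Ritz vectors are within distance $5\varepsilon\|A_t\|/(\lambda_j-\lambda_{j+1})$ of the leading $j$-dimensional eigenspace.*

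The proof is in Appendix B.1. In the product count, $p$ and $n$ enter only through $N_0$. By rescaling $\varepsilon$, a small gap $\lambda_j-\lambda_{j+1}$ enters only through a logarithm.

### 3.3 A matching lower bound

Fix $\sigma_1\ge\dots\ge\sigma_r\ge0$, and let $\mathcal C(\sigma)$ be the sum (3) for these values. Call a sequence *admissible* if it satisfies (1), $\operatorname{rank}E_t\le r$ and $\sigma_i(E_t)\le\sigma_i$ for all $i,t$.

**Theorem 3.5.** *Let $\varepsilon\le10^{-4}$. Consider a randomized algorithm that receives $V_0$, $A_0V_0$ and all of $E_1,\dots,E_T$ in advance, and makes at most $N$ adaptive products. Suppose that on every admissible sequence, in every dimension, its $T$ estimates all have accuracy $\varepsilon$ with probability at least $1/2$.*

*(a) If $T\ge\lceil800\varepsilon\gamma/\sigma_i\rceil$ for all nonzero $\sigma_i$, then*
$$N\ge c\,T\gamma^{-1/2}\mathcal C(\sigma),$$
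*where $c>0$ is an absolute constant.*

*(b) If $\sigma_k\ge\gamma$ and $Tk\le r$, then as $\varepsilon\to0$,*
$$N\ge(1-o(1))\,\frac{Tk\log(1/\varepsilon)}{\operatorname{arccosh}(1+\gamma)}.$$

The proof is in Appendix B.2. The hard instances have dimension polynomial in $N$, $T$ and $r$. Large dimension is necessary, because $n$ products reveal $A_0$.

## 4 Applications

### 4.1 Spectral embeddings in graphs

Let $A_t$ be the average of the identity and the normalized adjacency matrix of a graph without isolated vertices. Its spectrum lies in $[0,1]$. Inserting or deleting an edge changes only two rows and two columns, so $\operatorname{rank}E_t\le4$.

Suppose that a fixed interval of length $\delta$ inside $(0,1)$ stays free of eigenvalues. Theorem 3.2 with $L_t=E_t$ maintains the eigenspace above this interval with $O(\delta^{-1/2}\log(1/\varepsilon))$ products per edge, amortized. The bound is independent of the number of clusters. It also covers edges at vertices of low degree, where $\|E_t\|$ can exceed the gap and the warm-start bound of [6] does not apply. If eigenvalues drift through the interval, Theorem 3.4 can be used instead.

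### 4.2 Principal Component Analysis

Adding or removing a sample changes the unnormalized second moment matrix by rank one, so Corollary 3.3(b) applies under (1). When the updates are random with mean zero, the deferred residuals partly cancel. Small sizes then enter quadratically.

**Proposition 4.1.** *Let $L_t=0$, $\mu_t=\mu$ and $\delta_t=\delta\le\mu$. Suppose that each $E_t$ has mean zero given the past. Run Algorithm 1 for $T$ steps, or until Assumption 1 first fails. Then*
$$\mathbb E\sum_tN_t=O\Big(\sqrt{\mu/\delta}\,\Big(r+\frac1{\varepsilon^2\delta^2}\,\mathbb E\sum_t\|\operatorname{res}(E_t,X_{t-1})\|_F^2\Big)\Big),$$
*where the sums run over the steps reached.*

The proof is in Appendix B.3. One model in [6] has $E_t=\pm z_tz_t^\top$, with $z_t\sim\mathcal N(0,I/n)$ and independent fair signs. Each summand then has mean at most $r/n$. The expected amortized cost is $O(r\sqrt{\mu/\delta}/(n\varepsilon^2\delta^2))$ products, which tends to zero as $n$ grows.

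## 5 Discussion

Under (1), the amortized matrix–vector complexity of an update of rank at most $r$ is $\Theta(\gamma^{-1/2}\mathcal C(E))$, in the worst case over updates with given singular values. A deterministic method that keeps $2r$ vectors between updates attains this bound. Randomness, unlimited memory and knowledge of future updates improve it by at most a constant factor.

The results count products with $A_t$. Apart from applying and splitting $E_t$, a step of Algorithm 1 also needs $O(n(r+N_t)^2)$ arithmetic operations. The savings therefore matter most when $A_t$ is expensive to apply and $E_t$ is not. We have not analyzed rounding errors or run experiments. We also do not know whether the constant in Theorem 3.5(b) persists when $Tk\gg r$, or whether Corollary 3.3 holds at every step with the same storage.

## Appendix A. Auxiliary results

### A.1 Linear algebra

**Lemma A.1.** *Let $M=V\Lambda V^\top+V_\perp\Lambda_\perp V_\perp^\top$ be symmetric, let $\operatorname{dist}(X,V)\le1/4$, and put $R=\operatorname{res}(M,X)$. Then $\|X_\perp^\top MX_\perp\|\le\|\Lambda_\perp\|+\frac13\|R\|$.*

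*Proof.* Let $y\perp\operatorname{ran}X$ be a unit eigenvector of the compression, with eigenvalue $c$. Then $My=cy+XR^\top y$, so
$$(\Lambda_\perp-cI)V_\perp^\top y=V_\perp^\top XR^\top y.$$
We have $\|V_\perp^\top y\|\ge\sqrt{15}/4$ and $\|V_\perp^\top X\|\le1/4$. Hence $|c|-\|\Lambda_\perp\|\le\|R\|/\sqrt{15}$. $\square$

**Lemma A.2.** *Let $X,X'$ have orthonormal columns, let $X^\top G=0$, and put $F=GX^\top+XG^\top$. Then $\|F\|=\|G\|$. The nuclear and Frobenius norms of $R':=\operatorname{res}(F,X')$ are at most those of $G$.*

*Proof.* The nonzero singular values of $F$ are those of $G$, each repeated twice. For the orthogonal matrix $H=2X'X'^\top-I$,
$$\tfrac12(F-HFH)=R'X'^\top+X'R'^\top.$$
The right side has the nonzero singular values of $R'$, each repeated twice. The left side is no larger than $F$ in any unitarily invariant norm. $\square$

### A.2 Linear systems

The next lemma is a tool for Theorem 3.5, and we make no claim of novelty for it. Its proof uses the random rotation argument of [8, 9, 13] and a Bernstein–Walsh type estimate, as in [7].

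**Lemma A.3.** *Let $\lambda>1$, $K\ge1$ and $N\ge0$. There are a random symmetric matrix $B$ with $\|B\|\le1$, random orthonormal vectors $b_1,\dots,b_K$, and a constant $\kappa>0$ with the following properties.*

*First, $b_i^\top(\lambda I-B)^{-1}b_j$ equals $\kappa$ if $i=j$ and $0$ otherwise. Second, suppose an algorithm receives the $b_i$, makes at most $N$ products with $B$, and returns $y_1,\dots,y_K$. Then with probability at least $0.9$,*
$$\prod_{i=1}^K\Big(8(\lambda-1)\big\|y_i-(\lambda I-B)^{-1}b_i\big\|\Big)\ge e^{-(N+K)\operatorname{arccosh}\lambda}.$$

*Proof.* **A measure.** Let $\xi=e^{-\operatorname{arccosh}\lambda}$. Let $\omega$ be the law of $\cos\varphi$, where $\varphi\in[0,2\pi)$ has density $(1-\xi^2)/(2\pi|1-\xi e^{i\varphi}|^2)$.

For a polynomial $P$, the Poisson–Jensen formula gives $\mathbb E\log|P(e^{i\varphi})|\ge\log|P(\xi)|$. Equality holds if $P$ has no zeros in the closed unit disc. Apply this to $z^mf((z+z^{-1})/2)$, where $f$ is a polynomial of degree at most $m$. Apply it also to $(1-\xi z)^2/(2\xi)$, whose modulus on the unit circle is $\lambda-\cos\varphi$. We obtain
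$$\int\log|f|\,d\omega\ge\log|f(\lambda)|+m\log\xi,\qquad\int\log(\lambda-x)\,d\omega\le\log\big(4(\lambda-1)\big).\tag{12}$$

**The instance.** Let $x_l,w_l$, for $l\le d:=N+2$, be the Gauss nodes and weights of $(\lambda-x)^{-2}d\omega$. The rule is exact up to degree $2N+3$. In particular, the numbers $\nu_l:=w_l(\lambda-x_l)^2$ sum to $1$.

Put $M=14dK(N+K)$ and $D=\operatorname{diag}(x_1I_M,\dots,x_dI_M)$. Let $c_i$ be the vector whose $l$th block is $\sqrt{\nu_l}\,e_i$. With $Q$ a Haar orthogonal matrix, set $B=QDQ^\top$ and $b_i=Qc_i$. The first property is immediate.

**Revealing $Q$.** Fix the randomness of the algorithm. We may assume that it makes exactly $N$ queries $v_1,\dots,v_N$. Put $v_{N+i}:=y_i$.

We reveal $Q$ on a growing subspace $\mathcal L$, initially $\operatorname{span}\{c_i\}$. Given the past, $Q$ is uniform among the orthogonal matrices with the revealed values, and the next vector $v_j$ is determined. If $v_j$ has a nonzero component $v^\perp$ orthogonal to $Q\mathcal L$, then $Q^\top v^\perp/\|v^\perp\|$ is uniform on the unit sphere of $\mathcal L^\perp$. We generate it by normalizing the projection onto $\mathcal L^\perp$ of a fresh standard Gaussian vector $\mathsf g_j$, and add it to $\mathcal L$. If $v^\perp=0$, we draw $\mathsf g_j$ and ignore it. If $j\le N$, we then reveal $Q$ on $DQ^\top v_j$, which determines $Bv_j$.

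The $\mathsf g_j$ are independent, and
$$Q^\top v_j\in\operatorname{span}\big(\{c_i\}\cup\{\mathsf g_1,\dots,\mathsf g_j\}\cup\{DQ^\top v_s:s<j,\ s\le N\}\big).$$
Let $\mathcal G$ be the smallest $D$-invariant space containing all the $\mathsf g_j$. By induction,
$$Q^\top v_j\in\sum_iz_{ij}(D)c_i+\mathcal G.$$
Here the polynomial vector $z_j(x)$ is a constant vector plus a linear combination of the $xz_s(x)$ with $s<j$ and $s\le N$.

Collect the first $N$ of these vectors in $Z(x)$ and the last $K$ in $Y(x)$. Then
$$Z=Z_0+xZ\Theta,\qquad Y=Y_0+xZH,$$
where $Z_0,Y_0,H,\Theta$ do not depend on $x$, and $\Theta$ is strictly upper triangular.

**The determinant.** Let $\Psi(x):=I-(\lambda-x)Y(x)$. Its entries have degree at most $N+1$. Since $\det(I-x\Theta)=1$, the Schur complement formula gives
$$\det\Psi(x)=\det\begin{bmatrix}I-x\Theta&xH\\(\lambda-x)Z_0&I-(\lambda-x)Y_0\end{bmatrix}.$$
Thus $\det\Psi$ has degree at most $N+K$, and $\det\Psi(\lambda)=1$.

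**The errors.** Let $P_l$ project onto the span of the $l$th blocks of the $\mathsf g_j$. Then $\mathbb E\sum_{i\le K}\|P_le_i\|^2=K(N+K)/M$. By Markov's inequality and a union bound, with probability at least $0.9$ this sum is at most $3/4$ for every $l$. On that event, $\|(I-P_l)u\|\ge\|u\|/2$ for all $u\in\operatorname{span}\{e_1,\dots,e_K\}$.

Put $f_i:=(\lambda I-B)^{-1}b_i-y_i$. Modulo $\operatorname{ran}P_l$, the $l$th block of $Q^\top f_i$ is $\sqrt{w_l}\,\Psi(x_l)e_i$, padded with zeros. Hence
$$4\|f_i\|^2\ge\sum_lw_l\|\Psi(x_l)e_i\|^2=\int\frac{\|\Psi(x)e_i\|^2}{(\lambda-x)^2}\,d\omega.$$
Jensen's inequality and (12) give
$$\log\big(8(\lambda-1)\|f_i\|\big)\ge\int\log\|\Psi e_i\|\,d\omega.$$
Sum over $i$ and use Hadamard's inequality $\prod_i\|\Psi e_i\|\ge|\det\Psi|$. Applying (12) to $\det\Psi$ finishes the proof. $\square$

## Appendix B. Omitted proofs

### B.1 Proof of Theorem 3.4

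Put $a=(1+\gamma/2)\mu$ and $\Gamma=3(n/\zeta)^3$. Let $\phi(x)=\mathsf T_m(x/a)$ and $\chi(x)=\mathsf T_{m'}(x/\mu)$, with the smallest degrees such that
$$\phi((1+\gamma)\mu)\ge2/\varepsilon,\qquad\chi(a)\ge\Gamma.$$
Then $m=O(\gamma^{-1/2}\log(1/\varepsilon))$ and $m'=O(\gamma^{-1/2}\log\Gamma)$. Set $N_0=p(m+m'+1)$. We keep a basis of a space $\mathcal S$ and its image under $A_t$, and maintain
$$\|(I-P_{\mathcal S})\phi(A_t)\|\le2.\tag{13}$$

**Restart.** This step is the usual analysis of a Gaussian block [11]. For the current matrix $A$, draw a standard Gaussian $\Omega\in\mathbb R^{n\times p}$ and set $\mathcal S=\operatorname{ran}(\chi(A)\phi(A)\Omega)$. The cost is at most $N_0$.

Let $V$ hold the top $p$ eigenvectors, and write $\Omega(V^\top\Omega)^{-1}=V+V_\perp Z$. The norm of each row of $(V^\top\Omega)^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. So with probability at least $1-\zeta$, all these norms are at most $2p/\zeta$ and $\|\Omega\|_F^2\le2np/\zeta$. In that case $\|Z\|\le\Gamma$.

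Let $V_+,\Lambda_+,Z_+$ be the parts that belong to eigenvalues above $a$. The space $\mathcal S$ contains the columns of
$$V_+\phi(\Lambda_+)+V_\perp\chi(\Lambda_\perp)\phi(\Lambda_\perp)Z_+\chi(\Lambda_+)^{-1}.$$
The second term has norm at most $1$. Since also $\|\phi(A)-V_+\phi(\Lambda_+)V_+^\top\|\le1$, we obtain (13).

**Update.** Replace $\mathcal S$ by $\mathcal S+\mathcal K_m(A_t,E_t)$. This costs at most $m\operatorname{rank}E_t$ products, since the stored images are corrected using $E_t$ alone. By Lemma 2.1(b) with $W=I$, the new space contains the range of $\phi(A_t)-\phi(A_{t-1})$. So (13) persists.

If the cost of such updates since the last restart would exceed $N_0$, we restart instead. Every restart after the first is thus paid for by the updates since the previous one, including the update that triggers it. The total is at most $N_0+2m\sum_t\operatorname{rank}E_t$, and $\dim\mathcal S\le p+N_0$.

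**Accuracy.** Now let $V$ hold the top $j$ eigenvectors of $A_t$, where $\lambda_j\ge(1+\gamma)\mu$. By (13), $\|(I-P_{\mathcal S})V\|\le\varepsilon$. So $\mathcal S$ contains a $j$-dimensional space within distance $\varepsilon$ of $\operatorname{ran}V$. On that space the Rayleigh quotient is at least
$$(1-\varepsilon^2)\lambda_j-\varepsilon^2\mu\ge(1-2\varepsilon^2)\lambda_j.$$
The Courant–Fischer theorem gives the first claim.

Write the same space as the range of $Y=V+V_\perp Z$, with $\|Z\|\le\frac54\varepsilon$. Then $\|A_tY-Y\Lambda\|\le2\|A_t\|\|Z\|$. Put $\theta=2\|A_t\|\|Z\|/(\lambda_j-\lambda_{j+1})$, so that $\theta\ge\|Z\|$. If $\theta<1$, Lemma 2.2 bounds the distance by $2\theta$. Otherwise that bound is trivial. $\square$

### B.2 Proof of Theorem 3.5

**Construction.** Let $0<\alpha\le1/5$ and $a_1,\dots,a_r\in[0,\alpha\gamma]$. Put
$$\mu=1+2\alpha\gamma,\qquad\lambda=(1+\gamma)\mu+\alpha\gamma.$$
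Then $\gamma\le\lambda-1\le(1+5\alpha)\gamma\le2\gamma$. Take $B$, $\kappa$ and $b_1,\dots,b_K$ from Lemma A.3, with $K$ specified below, and set
$$A_0=\operatorname{diag}(\lambda-a_1,\dots,\lambda-a_r)\oplus B.$$
At each time, $A_t-A_0$ will be a sum with at most one term for each $i\le r$, of the form
$$\theta\,\frac{a_i}{1+a_i\kappa}\,(e_i+b)(e_i+b)^\top,\qquad0\le\theta\le1.$$
Different terms use different vectors $b\in\{b_1,\dots,b_K\}$. Hence $0\preceq A_t-A_0\preceq2\alpha\gamma I$, and the matrices $A_t/\mu$ satisfy (1). Dividing by $\mu\ge1$ only shrinks the updates.

We say that $b$ *peaks* when its coefficient $\theta$ reaches $1$. The schedule is deterministic, and each of the $K$ vectors peaks once, paired with an index $i(b)$. All information given to the algorithm is a function of $b_1,\dots,b_K$. A product with any $A_t$ can be simulated by one product with $B$.

**Each peak solves a linear system.** Suppose that $b$ peaks at time $t$ with index $i$. Put
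$$w=e_i+a_i(\lambda I-B)^{-1}b.$$
Then $(\lambda I-A_0)w=a_i(e_i+b)$ and $(e_i+b)^\top w=1+a_i\kappa$, while the other terms annihilate $w$. So $A_tw=\lambda w$ and $w\in\operatorname{ran}V_t$. Also $\|w\|^2\le1+\alpha^2$.

By Lemma 2.1(a), $\operatorname{dist}(V_t,V_0)\le2\alpha\le2/5$. An accurate estimate is therefore within $1/2$ of $V_0$. It spans the range of $\begin{bmatrix}I\\\hat W\end{bmatrix}$ for some $\hat W$ with $\|\hat W\|\le1/\sqrt3$. The matrix $[-\hat W\ \ I]$ annihilates this range and has norm at most $2/\sqrt3$. Applying it to $w$ gives
$$\|a_i(\lambda I-B)^{-1}b-\hat We_i\|\le\tfrac2{\sqrt3}\,\varepsilon\|w\|\le\tfrac54\varepsilon.$$

Return $y=\hat We_i/a_i$ for this $b$. With positive probability, all estimates are accurate and the conclusion of Lemma A.3 holds. Since $\lambda\le3$ implies $\operatorname{arccosh}\lambda\le\log6$, we obtain
$$N\operatorname{arccosh}\lambda\ge\sum_b\log\frac{a_{i(b)}}{120\,\varepsilon\gamma}.\tag{14}$$

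**Part (a).** Take $\alpha=1/5$ and $x_i=\min\{\sigma_i,\gamma\}/(\varepsilon\gamma)$. Indices with $\sigma_i=0$ get $a_i=0$ and are not used. For the others, put
$$a_i=\varepsilon\gamma\max\{x_i/5,400\}\le\gamma/5,\qquad\tau_i=\lceil800/x_i\rceil\le T.$$
Index $i$ raises $\theta$ from $0$ to $1$ in $\tau_i$ equal steps, lowers it to $0$ in $\tau_i$ steps, and repeats with a fresh vector $b$. It starts a cycle only if the peak occurs by time $T$.

Each of these increments has norm at most $2a_i/\tau_i\le\sigma_i$. Increments for different indices act in orthogonal directions, so the sequence is admissible.

Index $i$ has at least $T/(4\tau_i)$ peaks, and each contributes $\log\max\{x_i/600,10/3\}$ to (14). Treating $x_i\le800$ and $x_i>800$ separately shows that
$$\tau_i^{-1}\log\max\{x_i/600,10/3\}\ge\tfrac1{1600}\log(1+x_i).$$
As $\operatorname{arccosh}\lambda\le2\sqrt\gamma$, part (a) follows.

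**Part (b).** Take $\alpha=1/\log(1/\varepsilon)$ and $a_i=\alpha\gamma$. At each step, raise $\theta$ from $0$ to $1$ for $k$ unused indices, and never lower it. This is possible because $Tk\le r$. Each update has rank $k$ and norm at most $\gamma$. By (14),
$$N\ge\frac{Tk\log\big(\alpha/(120\varepsilon)\big)}{\operatorname{arccosh}\big(1+(1+5\alpha)\gamma\big)}=(1-o(1))\,\frac{Tk\log(1/\varepsilon)}{\operatorname{arccosh}(1+\gamma)}.\qquad\square$$

### B.3 Proof of Proposition 4.1

Consider a step that is carried out. By (7) and Lemma A.2,
$$\|R_t\|_F^2\le\|G_0\|_F^2+2\|F\|\|\tilde R\|_*+\|\tilde R\|_F^2\le\|G_0\|_F^2+\tfrac14k\eta^2.$$
Hence
$$\tfrac34\sum_{i\le k}\sigma_i^2\le\|G\|_F^2-\|R_t\|_F^2.$$
Seed $u_i$ has level at most $1+\log(\sigma_i/\eta)\le\sigma_i^2/\eta^2$. Therefore
$$N_t\le C\sqrt{\mu/\delta}\;\frac{\|G\|_F^2-\|R_t\|_F^2}{\eta^2}$$
for an absolute constant $C$. At a step where the assumption fails, put $N_t=0$ and $R_t=G$, so that the inequality still holds.

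Whether step $t$ is reached depends only on the past. Since $G=R_{t-1}+\operatorname{res}(E_t,X_{t-1})$, the cross term in $\|G\|_F^2$ has conditional mean zero. Take expectations and sum over $t$. The terms $\|R_t\|_F^2$ telescope, and $\|R_0\|_F^2\le2r\eta^2$. $\square$
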